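# Wide Gaussian Networks with Trainable Bandwidths Have No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**This article proves that a Gaussian radial basis function network with a scalar output has no spurious local minimum once it has one unit per training sample, provided that each unit trains its own center and bandwidth. The guarantee holds for every data set, input dimension, and convex loss. It needs no regularizer and no genericity or rank condition, and it fails with one unit fewer. It follows from a general theorem: if the units of a wide network solve a diffusion equation in their own parameters, then the map from parameters to training outputs is open everywhere. Together with a converse, this theorem determines exactly which analytic radial profiles, and which analytic activation functions on normalized inputs, lose all spurious local minima at large width. The results also cover additive Gaussian splatting, moment matching for Gaussian mixtures, and deep Gaussian networks.**

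## 1 Introduction

Whether width removes spurious local minima is an old question in the theory of neural networks. Early studies argued that about one hidden unit per sample should suffice (Poston, Lee, Choie, & Kwon, 1991; Yu & Chen, 1995). This is correct at parameters where the hidden features have full rank (Nguyen & Hein, 2017), and the same width excludes spurious valleys (Venturi, Bandeira, & Bruna, 2019; Li, Ding, & Sun, 2022). However, the statement about all local minima is false. Ding, Li, and Sun (2022) constructed spurious local minima at arbitrary width for a large class of smooth activations. Further constructions are given by Petzka and Sminchisescu (2021), Christof and Kowalczyk (2022), and Zimmermann, Balakin, Grillo, and Loho (2026). Guarantees for all local minima have therefore relied on linear or quadratic units (Laurent & von Brecht, 2018; Du & Lee, 2018), on special data (Bianchini, Frasconi, & Gori, 1995), or on added neurons and regularizers (Liang, Sun, Lee, & Srikant, 2018).

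These results leave a basic question. Is there a standard universal approximator for which width alone removes every spurious local minimum on every data set, and if so, which units have this property? The question is of current interest for sums of Gaussians, where local minima are regarded as a main obstacle to fitting (Charatan, Li, Tagliasacchi, & Sitzmann, 2024).

This article answers it with the following contributions:

- For units that solve a diffusion equation in their parameters, we prove that $d_yn$ units remove all spurious local minima, where $n$ is the number of samples and $d_y$ is the output dimension.
- We show that Gaussian units with trainable bandwidths are of this type, and that $n$ is the exact threshold for scalar outputs. With frozen bandwidths, no width suffices.
- We classify all analytic nonpolynomial radial profiles and activation functions, the latter on normalized inputs. For example, multiquadrics, erf, arctan, and sine have the guarantee, whereas tanh, softplus, and GELU have spurious local minima at every width $m\ge2$.

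The difficulty lies at parameters where the features have low rank and the loss is flat to high order. Our proof uses several known ideas. Perturbations that preserve the outputs were used to reach new directions by Laurent and von Brecht (2018) and, for general models, by Kawaguchi, Huang, and Kaelbling (2019). Openness was used to study landscapes by Nouiehed and Razaviyayn (2022). Harmonicity was used by Panigrahy, Rahimi, Sachdeva, and Zhang (2018) for specially designed teacher-student problems. The new step is an open mapping lemma for sums of solutions of a diffusion equation, which applies however degenerate the parameter is.

## 2 Preliminaries

**2.1 Problem Description.** A unit is a real function $\phi(x;w)$ of an input $x\in\mathcal X$ and a parameter $w$ in an open set $\mathcal W\subseteq\mathbb R^k$. A network of width $m\ge1$ is

$$f(x;\theta)=\sum_{i=1}^m a_i\,\phi(x;w_i),\qquad \theta=(a_i,w_i)_{i=1}^m\in(\mathbb R^{d_y}\times\mathcal W)^m .$$

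Given distinct inputs $x_1,\dots,x_n$, the feature vector of a unit is $\Phi(w)=(\phi(x_j;w))_{j=1}^n\in\mathbb R^n$. The output map and the objective are

$$F(\theta)=\sum_{i=1}^m a_i\Phi(w_i)^\top\in\mathbb R^{d_y\times n},\qquad L(\theta)=\ell(F(\theta)),$$

where the loss $\ell:\mathbb R^{d_y\times n}\to\mathbb R$ contains the targets. A local minimum of $L$ need not be strict. It is *spurious* if it is not a global minimum.

**2.2 Notation.** A map is *open at a point* if it sends every neighborhood of that point onto a neighborhood of its image. It is *open* if this holds at every point. For a block $u$ of variables, $\nabla_u$, $\nabla_u^2$, and $\Delta_u$ denote the gradient, Hessian, and Laplacian in $u$, and $\partial_u^\alpha$ is the derivative with multi-index $\alpha$. Differential operators act entrywise. Norms are Euclidean unless marked otherwise.

A family of units is *benign* if $F$ is open for all $n$ and $d_y$, all distinct inputs, and all $m\ge d_yn$. It is *trapping* if there is one data set with scalar targets on which the squared loss has a spurious local minimum for every $m\ge2$.

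## 3 Optimization Landscapes of Wide Networks

This section presents the general theorem and its converse. The general theorem concerns any smooth map $\Phi:\mathcal W\to\mathbb R^n$, whether or not its entries are point evaluations.

**3.1 Assumptions.** Split the parameter of a unit as $w=(u,v)$, where $u$ is nonempty and $v$ may be empty.

**Assumption 1** (Diffusion Equation). There are continuous functions $A(w)$, $b(w)$, and $c(w)$, with $A(w)$ symmetric positive definite, such that every entry of $\Phi$ satisfies

$$\operatorname{tr}\big(A\,\nabla_u^2\Phi_j\big)+b^\top\nabla_w\Phi_j+c\,\Phi_j=0\quad\text{on }\mathcal W. \tag{3.1}$$

**Assumption 2** (Distinguishable Samples). At every $w\in\mathcal W$, the vectors $\partial_u^\alpha\Phi(w)$ with $|\alpha|\ge0$ span $\mathbb R^n$.

Assumption 1 covers both elliptic equations and the heat equation. In our applications, assumption 2 requires only that the inputs be distinct. Neither assumption involves the targets or the local minimum under study.

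**3.2 Theory for Units with a Diffusion Equation.** The following is our main result. All proofs are in the appendix.

**Theorem 1.** *Let assumptions 1 and 2 hold, and let $m\ge d_yn$. Then $F$ is open. Consequently, for any loss $\ell$ and any local minimum $\theta$ of $L$, the output $F(\theta)$ is a local minimum of $\ell$. If $\ell$ is convex, then*

$$L(\theta)=\inf_{Y\in\mathbb R^{d_y\times n}}\ell(Y).$$

The loss need not be differentiable, so the absolute and hinge losses are included. If a convex loss does not attain its infimum, the theorem says that $L$ has no local minimum. Openness is preserved when further trainable terms, such as an output bias, are added to $f$.

*3.2.1 Geometric View.* Let $d_y=1$, let $r$ be the gradient of a smooth loss at the current output, and put $D(w)=r^\top\Phi(w)$. At a critical point, each unit with a nonzero weight sits where $D=0$ and $\nabla D=0$. If $D$ has a local minimum there, we can stack any number of copies of that unit with positive weights. All nearby outputs then stay in one half-space, and width does not help.

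Equation 3.1 forces $\operatorname{tr}(A\nabla_u^2D)=0$ at such a point, so the Hessian of $D$ cannot be positive definite. Two obstacles remain. The Hessian may be zero, and the gain from moving one unit may be canceled by the curvature of the loss.

For the first obstacle, we move within the set of parameters that have the same output. Either the features reach full rank, or we reach a point where every redundant unit is confined to a hypersurface. A barrier function built from these hypersurfaces then gives each redundant unit a direction of strictly negative curvature. For the second obstacle, we count dimensions: there are more such directions than the curvature in the output space can block.

**3.3 Theory for Units without a Diffusion Equation.** The next theorem shows that a second-order equation is necessary. Its proof combines a separation argument with the duplication of units introduced by Fukumizu and Amari (2000).

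**Theorem 2.** *Let $\phi$ be twice continuously differentiable in $w$. Suppose that at some $w_0$ there is no triple $(A,b,c)$, with $A$ positive semidefinite and nonzero, such that*

$$\operatorname{tr}\big(A\nabla_w^2\phi(x;w_0)\big)+b^\top\nabla_w\phi(x;w_0)+c\,\phi(x;w_0)=0\quad\text{for all }x\in\mathcal X. \tag{3.2}$$

*Then the family is trapping, with a data set of at most $(k+1)(k+2)/2$ samples.*

**Example 1: Frozen Bandwidths.** Let $\phi(x;\mu)=e^{-\|x-\mu\|^2/2}$ on $\mathbb R^d$. At $\mu=0$, equation 3.2 reads $x^\top Ax-\operatorname{tr}A+b^\top x+c=0$ for all $x$, which forces $A=0$. Hence Gaussian networks that train only their centers and weights are trapping.

## 4 Applications to Neural Networks

This section applies theorems 1 and 2 to three classes of models.

**4.1 Example: Gaussian Networks.** Let $\mathcal S$ be a linear space of symmetric $d\times d$ matrices that contains the identity. The usual choices are the scalar matrices, the diagonal matrices, and all symmetric matrices. A Gaussian unit is

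$$\phi(x;\mu,\Sigma)=\exp\big(-\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu)\big),\qquad \mu\in\mathbb R^d,\quad \Sigma\in\mathcal S,\quad \Sigma\succ0. \tag{4.1}$$

Scalar matrices give the classical radial basis function network. We allow general linear measurements $\Phi_j(w)=\langle T_j,\phi(\cdot\,;w)\rangle$, where $T_1,\dots,T_n$ are linearly independent real tempered distributions. Evaluations at distinct points are a special case.

*4.1.1 Background.* Bianchini et al. (1995) proved the absence of spurious local minima for radial basis function classifiers when the classes are separable by hyperspheres. For arbitrary data, the full-rank and valley arguments cited in section 1 apply. They cannot exclude spurious local minima, since they apply equally to example 1. We know of no earlier guarantee that covers all local minima and all data sets at any finite width.

*4.1.2 Result.*

**Theorem 3.** *Let the units be given by equation 4.1.*

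1. *If $m\ge d_yn$, then $F$ is open. In particular, no convex loss has a spurious local minimum.*
2. *If $d_y=1$ and $m<n$, then for any distinct inputs there are targets for which the absolute loss has a spurious local minimum.*
3. *If $d_y=1$ and $3m<n$, then there is a data set for which the squared loss has a spurious local minimum.*

Thus, for scalar outputs, the threshold over all convex losses is exactly $n$ in every input dimension. For the squared loss alone, the theorem determines the worst-case threshold within a factor of three.

**Example 2: Additive Gaussian Splatting.** Represent a color image by a sum of colored Gaussians with trainable covariances, as in Zhang et al. (2024). With $n$ pixels, $3n$ Gaussians remove all spurious local minima of every convex loss. For a nonconvex perceptual loss, the representation adds no local minimum to those that the loss already has in image space. Theorem 3 applies in the same way to tomography, where each $T_j$ is a line integral.

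**Example 3: Moment Matching.** Let $1,t_1,\dots,t_{n-1}$ be linearly independent continuous functions of polynomial growth. Consider a Gaussian mixture with $m\ge n$ components, trainable covariances, and positive weights that sum to one. Apply theorem 3 to the integrals against these $n$ functions. Normalizing the units is a homeomorphic change of parameters, and positivity of the weights is an open condition. An open map also remains open from the preimage of a hyperplane to that hyperplane. Hence the map from the mixture parameters to $(\mathbb E\,t_j)_{j<n}$ is open, and every local minimum of a convex moment discrepancy is global.

The guarantee also extends to depth.

**Theorem 4.** *Let $f=f^{(H)}\circ\dots\circ f^{(1)}$, where $f^{(l)}:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ is a Gaussian network with at least $d_l(d_{l-1}+1)n$ units, and $d_1\ge\dots\ge d_H$. For any $n$ distinct inputs, the map from all parameters to the training outputs is open. In particular, no convex loss has a spurious local minimum.*

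**4.2 Example: General Radial Profiles.** Let $g$ be real analytic on a neighborhood of $[0,\infty)$ and not a polynomial on $[0,\infty)$. Consider

$$\phi(x;\mu,t)=g\big(e^{-t}\|x-\mu\|^2\big),\qquad x,\mu\in\mathbb R^d,\quad t\in\mathbb R. \tag{4.2}$$

The following theorem shows that there is no intermediate behavior: either one unit per sample and output suffices, or no width does.

**Theorem 5.** *Let $d\ge2$. The family in equation 4.2 is benign if there are $\beta\ge0$ and $\gamma,\delta\in\mathbb R$ such that*

$$s(1+\beta s)\,g''(s)+(d/2+\gamma s)\,g'(s)+\delta\,g(s)=0\quad\text{for all }s\ge0. \tag{4.3}$$

*Otherwise it is trapping. A profile that is benign in two different dimensions $d,d'\ge2$ is a multiple of $e^{-\lambda s}$ or of $(1+\beta s)^\nu$ with $\beta>0$. Every nonpolynomial profile of these two forms is benign in all dimensions $d\ge1$.*

The profiles that work in every dimension thus include the Gaussian, the multiquadric, the inverse multiquadric, and the Student $t$ kernels. The Mexican hat $(d-2s)e^{-s}$ is benign in dimension $d$, with $\beta=0$, $\gamma=1$, and $\delta=d/2+1$. The profile $e^{-s^2}$ is trapping, since the proof shows that a nonpolynomial solution of equation 4.3 has no zero Taylor coefficient at the origin.

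**4.3 Example: Standard Units on Normalized Inputs.** Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and not a polynomial. Consider

$$\phi(x;w)=\sigma(w^\top\bar x),\qquad \bar x=(x,1),\quad x\in\mathbb R^d,\quad \|x\|=1,\quad w\in\mathbb R^{d+1}. \tag{4.4}$$

*4.3.1 Background.* These are the units for which Ding et al. (2022) refuted the classical claim. Their counterexamples use generic inputs in $\mathbb R^d$. Normalized inputs satisfy a quadratic identity, and this changes the answer for some activations.

*4.3.2 Result.*

**Theorem 6.** *Let $d\ge2$. The family in equation 4.4 is benign if*

$$P(z)\,\sigma''(z)+(\gamma_1z+\gamma_0)\,\sigma'(z)+\delta\,\sigma(z)=0\quad\text{for all }z\in\mathbb R \tag{4.5}$$

*for some reals $\gamma_0,\gamma_1,\delta$ and some polynomial $P$ of degree at most two that is positive on $\mathbb R$. Otherwise it is trapping.*

The following activations are therefore benign:

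| Activation | Equation 4.5 |
|---|---|
| $\operatorname{erf}z$ | $\sigma''+2z\sigma'=0$ |
| $\arctan z$ | $(1+z^2)\sigma''+2z\sigma'=0$ |
| $\sin z$ | $\sigma''+\sigma=0$ |
| $(z+\sqrt{1+z^2})/2$ (squareplus) | $(1+z^2)\sigma''+z\sigma'-\sigma=0$ |

A solution of equation 4.5 continues analytically along every complex path that avoids the zeros of $P$. The derivatives of tanh, the logistic function, softplus, and SiLU have infinitely many complex poles, so these activations are trapping. For GELU, which is $z$ times the standard normal distribution function, substitution forces $P(z)(2-z^2)+\gamma_1z^2=0$. This is impossible at $z=0$, so GELU is also trapping.

**4.4 Proof Idea in the Classifications.** In one direction, we rewrite the differential equation of $g$ or $\sigma$ as an equation in the parameters and apply theorem 1. In the other, theorem 2 shows that a family that is not trapping satisfies equation 3.2 at every parameter. Averaging that relation over rotations of the input recovers equation 4.3 or 4.5.

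## 5 Conclusion

For the analytic radial and standard units studied here, a differential equation decides whether width removes all spurious local minima. When the equation holds, the classical rule of one unit per sample is correct at every parameter. When it fails, one data set defeats all widths. For Gaussian networks, training the bandwidths moves the model from the second case to the first.

These results concern local minima and give no convergence rate for gradient methods. They do not cover parameter regularization, truncated Gaussians, or splatting with alpha compositing. The exact threshold for the squared loss remains open.

## Appendix: Proofs of Theoretical Results

**A.1 Proof of Theorem 1.** The proof rests on lemma 1. Its barrier is of the kind used for Hopf's maximum principle, and its norm penalty is of the kind used in variational proofs of open mapping theorems.

Consider a variable that contains a block $u$, and an operator

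$$\mathcal A=\operatorname{tr}(A\nabla_u^2)+\tilde b^\top\nabla$$

in that variable. The coefficients are continuous, $A\succ0$, and there is no zeroth-order term.

**Lemma 1.** *Let $M\ge p\ge1$. Near a point $z^*=(z_1^*,\dots,z_M^*)$, let $G(z)=\sum_{i=1}^MG_i(z_i)\in\mathbb R^p$, where each $G_i$ is smooth, $\mathcal AG_i=0$, and $G(z^*)=0$. Suppose that there are smooth real functions $h_i$ with $\nabla_uh_i(z_i^*)\ne0$ such that, for all $z$ in a neighborhood of $z^*$,*

$$G(z)=0\quad\Longrightarrow\quad h_i(z_i)=0\ \text{ for all } i. \tag{A.1}$$

*Then $G$ is open at $z^*$.*

**Proof of Lemma 1.** Define

$$\psi_i(z_i)=\|z_i-z_i^*\|^2-Kh_i(z_i)^2,\qquad \Psi(z)=\sum_{i=1}^M\psi_i(z_i).$$

Since $h_i(z_i^*)=0$, at $z_i^*$ we have

$$\mathcal A\psi_i=2\operatorname{tr}A-2K(\nabla_uh_i)^\top A\,\nabla_uh_i .$$

Fix $K$ so large that this is negative for all $i$. On every sufficiently small closed ball $B$ around $z^*$, condition A.1 holds and $\mathcal A\psi_i(z_i)<0$ for all $i$.

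Suppose that $G$ is not open at $z^*$. Then there are such a ball $B$ and points $y_\nu\to0$ with $y_\nu\notin G(B)$. In particular, $y_\nu\neq0$. Put $\lambda_\nu=\|y_\nu\|^{-1/2}$, and let $z^\nu$ minimize over $B$ the function

$$E_\nu(z)=\lambda_\nu\|G(z)-y_\nu\|+\Psi(z).$$

This function is smooth on $B$ because $G-y_\nu$ does not vanish there.

We have $E_\nu(z^\nu)\le E_\nu(z^*)=\|y_\nu\|^{1/2}\to0$. Since $\Psi$ is bounded on $B$ and $\lambda_\nu\to\infty$, every limit point $\hat z$ of $(z^\nu)$ satisfies $G(\hat z)=0$ and $\Psi(\hat z)\le0$. By condition A.1, $\Psi(\hat z)=\|\hat z-z^*\|^2$, so $\hat z=z^*$. Hence $z^\nu\to z^*$. Fix $\nu$ such that $z^\nu$ is interior to $B$.

Let $e$ be the unit vector in the direction of $G(z^\nu)-y_\nu$, and define

$$\chi_i=\lambda_\nu\,e^\top G_i+\psi_i .$$

The first-order condition for $E_\nu$ gives $\nabla\chi_i(z_i^\nu)=0$. Therefore, at $z_i^\nu$,

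$$\operatorname{tr}(A\nabla_u^2\chi_i)=\mathcal A\chi_i=\mathcal A\psi_i<0 .$$

Since $A\succ0$, there is a vector $\xi_i$ with $\xi_i^\top\nabla^2\chi_i(z_i^\nu)\,\xi_i<0$.

Let $J$ be the Jacobian of $G$ at $z^\nu$. Then

$$\nabla^2E_\nu(z^\nu)=\operatorname{diag}\big(\nabla^2\chi_1,\dots,\nabla^2\chi_M\big)+\frac{\lambda_\nu}{\|G(z^\nu)-y_\nu\|}\,J^\top(I-ee^\top)J .$$

The first term is negative definite on the $M$-dimensional space of vectors $(\tau_1\xi_1,\dots,\tau_M\xi_M)$. The second term has rank at most $p-1<M$, so it annihilates a nonzero vector of that space. Thus the Hessian is not positive semidefinite, which contradicts the minimality of $z^\nu$. □

**Proof of Theorem 1.** Fix a parameter with output $Y$ and an open neighborhood $\mathcal U$ of that parameter. We show that $F(\mathcal U)$ is a neighborhood of $Y$.

*Step 1: Maximize the rank without changing the output.* Among the points of $\mathcal U\cap F^{-1}(Y)$, choose $\bar\theta$ for which

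$$S=\operatorname{span}\{\Phi(\bar w_1),\dots,\Phi(\bar w_m)\}$$

has the largest dimension, say $\kappa$. Relabel the units so that $\Phi(\bar w_1),\dots,\Phi(\bar w_\kappa)$ is a basis of $S$. If $\kappa=n$, then $F$ is a surjective linear function of the output weights at these features, and we are done.

Assume that $\kappa<n$. Choose a nonzero $r\in S^\perp$, and put $D=r^\top\Phi$. Define

$$\mathcal Z=\{\theta\in\mathcal U:\ F(\theta)=Y,\ \ w_i=\bar w_i\text{ for all }i\le\kappa\}.$$

At every point of $\mathcal Z$, the span of the features contains $S$, and hence equals $S$ by maximality. Thus $D(w_i)=0$ for every unit at every point of $\mathcal Z$.

*Step 2: Confine the remaining units to hypersurfaces.* Let

$$o(w)=\min\{|\alpha|:\ \partial_u^\alpha D(w)\ne0\},$$

which is finite by assumption 2. By continuity, every $w$ has a neighborhood on which $o\le o(w)$. Choose $\theta^*\in\mathcal Z$ that minimizes the integer $\sum_{i>\kappa}o(w_i)$. For $\theta\in\mathcal Z$ near $\theta^*$, no term of this sum can increase and the sum cannot decrease. Hence $o(w_i)=o(w_i^*)\ge1$ for all $i>\kappa$.

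For each $i>\kappa$, choose a derivative $h_i=\partial_u^\alpha D$ of order $o(w_i^*)-1$ with $\nabla_uh_i(w_i^*)\neq0$. Then

$$h_i(w_i)=0\quad\text{for all }i>\kappa\text{ and all }\theta\in\mathcal Z\text{ near }\theta^*. \tag{A.2}$$

*Step 3: Apply lemma 1.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $S^\perp$. For $i>\kappa$, introduce a real variable $\eta_i$ and put

$$z_i=(w_i,\eta_i),\qquad z_i^*=(w_i^*,0),\qquad G_i(z_i)=e^{\eta_i}a_i^*\,\Phi(w_i)^\top\Pi .$$

The sum $G=\sum_{i>\kappa}G_i$ takes values in the space of $d_y\times n$ matrices with rows in $S^\perp$. This space has dimension $p=d_y(n-\kappa)\ge1$, and the number of summands is $M=m-\kappa\ge p$. We have $G(z^*)=0$ and $Y\Pi=0$. By assumption 1, each $G_i$ is annihilated by

$$\mathcal A=\operatorname{tr}(A\nabla_u^2)+b^\top\nabla_w+c\,\partial_\eta .$$

Suppose that $G(z)=Y'\Pi$ for some matrix $Y'$. Put $a_i=e^{\eta_i}a_i^*$ for $i>\kappa$. The rows of $Y'-\sum_{i>\kappa}a_i\Phi(w_i)^\top$ lie in $S$, so this matrix equals $\sum_{i\le\kappa}a_i\Phi(\bar w_i)^\top$ for unique $a_1,\dots,a_\kappa$. This defines a parameter $\theta(z,Y')$ with output $Y'$. It depends continuously on $(z,Y')$, and $\theta(z^*,Y)=\theta^*$.

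If $z$ is near $z^*$ and $G(z)=0$, then $\theta(z,Y)$ is a point of $\mathcal Z$ near $\theta^*$. Thus equation A.2 gives condition A.1, and $G$ is open at $z^*$ by lemma 1. Choose neighborhoods of $z^*$ and $Y$ on which $\theta(z,Y')\in\mathcal U$ whenever it is defined. For every $Y'$ sufficiently close to $Y$, the equation $G(z)=Y'\Pi$ has a solution in the chosen neighborhood of $z^*$, so $Y'\in F(\mathcal U)$. This proves that $F$ is open.

Finally, if $\theta$ minimizes $L$ on a neighborhood $\mathcal U$, then $F(\theta)$ minimizes $\ell$ on the neighborhood $F(\mathcal U)$. A local minimum of a convex function is global. □

**A.2 Proof of Theorem 2.** Let $\mathcal T$ be the linear span of the triples

$$\big(\phi(x;w_0),\ \nabla_w\phi(x;w_0),\ \nabla_w^2\phi(x;w_0)\big),\qquad x\in\mathcal X .$$

Its dimension is at most $(k+1)(k+2)/2$. Put $\mathcal T_0=\{H:(0,0,H)\in\mathcal T\}$.

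Suppose that $\mathcal T_0$ contains no positive definite matrix. Separating this subspace from the open cone of positive definite matrices gives a nonzero $A\succeq0$ with $\operatorname{tr}(AH)=0$ on $\mathcal T_0$. On $\mathcal T$, the functional $\operatorname{tr}(AH)$ then vanishes whenever the first two components vanish, so it is a linear function of those components. This is equation 3.2, contrary to the hypothesis.

Hence there are $n\le\dim\mathcal T$ distinct inputs and a vector $r\in\mathbb R^n$ such that $D=r^\top\Phi$ satisfies

$$D(w_0)=0,\qquad \nabla D(w_0)=0,\qquad \nabla^2D(w_0)\succ0 .$$

With the targets $y=\Phi(w_0)-r$, the squared loss is

$$L(\theta)=\|r\|^2+2\sum_{i=1}^ma_iD(w_i)+\Big\|\sum_{i=1}^ma_i\Phi(w_i)-\Phi(w_0)\Big\|^2 .$$

At the point with $a_i=1/m$ and $w_i=w_0$ for all $i$, the loss equals $\|r\|^2$. Nearby, $a_i>0$ and $D(w_i)\ge0$, so this point is a local minimum.

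For $m\ge2$, take one unit at $w_0$ with weight one, a second unit at a point where $D>0$ with a small negative weight, and all other weights zero. The loss is then below $\|r\|^2$, so the local minimum is spurious. □

**A.3 Proof of Theorem 3.**

*Statement 1.* Let $\partial_I$ be the derivative with respect to $\Sigma$ in the direction of the identity. Direct differentiation gives

$$\Delta_\mu\phi=\big(\|\Sigma^{-1}(x-\mu)\|^2-\operatorname{tr}\Sigma^{-1}\big)\phi,\qquad \partial_I\phi=\tfrac12\|\Sigma^{-1}(x-\mu)\|^2\phi .$$

Thus $\Delta_\mu\phi-2\partial_I\phi+(\operatorname{tr}\Sigma^{-1})\phi=0$. The map $w\mapsto\phi(\cdot\,;w)$ is smooth into the Schwartz space, so $\Phi$ is smooth and satisfies the same equation. This is assumption 1 with $u=\mu$.

The $\mu$-derivatives of $\phi(\cdot\,;w)$ span all polynomial multiples of this Gaussian. After an affine change of variables, this is the span of the Hermite functions, which is dense in the Schwartz space (Reed & Simon, 1980, theorem V.13). If $r$ is orthogonal to every $\partial_\mu^\alpha\Phi(w)$, then $\sum_jr_jT_j$ vanishes on a dense subspace, and hence $r=0$. Assumption 2 holds, and theorem 1 applies.

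*Statement 2.* Let $y_n=1$ and $y_j=0$ for $j<n$. Center unit $i$ at $x_i$ for $i\le m$. Choose the covariances so small that, throughout a neighborhood of these parameters,

$$\phi(x_i;w_i)\ge\tfrac34,\qquad \sum_{j\ne i}\phi(x_j;w_i)\le\tfrac14 .$$

In that neighborhood, $\sum_{j\le m}|f(x_j)|\ge\|a\|_1/2$ and $|f(x_n)|\le\|a\|_1/4$. Therefore

$$\sum_{j=1}^n|f(x_j)-y_j|\ge1+\|a\|_1/4 ,$$

and $a=0$ is a local minimum with loss one. A single narrow unit at $x_n$ with weight one has loss below one.

*Statement 3.* First let $d=1$. Let $\theta^*$ have unit weights, unit variances, and distinct centers $\mu_i$. Choose $n-1\ge3m$ distinct inputs, with targets $y_j=f(x_j;\theta^*)$.

The derivative of $f$ at $\theta^*$ in any nonzero direction has the form $e^{-x^2/2}\sum_ip_i(x)e^{\mu_ix}$, where the $p_i$ have degree at most two and are not all zero. By the standard Rolle bound for exponential polynomials, it has at most $3m-1$ real zeros. The Jacobian on these inputs is therefore injective. Hence the squared loss on them is zero at $\theta^*$ and is bounded below by a positive constant on the boundary of a small closed ball around $\theta^*$.

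Add an input $x_n=R$ with a target such that $y_n^2>\sum_{j<n}y_j^2$. As $R\to\infty$, the added loss term tends to $y_n^2$ uniformly on the ball. For large $R$, the full loss thus has a local minimum inside the ball, with value tending to $y_n^2$. A single unit of variance one at $R$ with weight $y_n$ has loss tending to $\sum_{j<n}y_j^2$. Hence the local minimum is spurious for large $R$.

For $d>1$, place the inputs and centers on a line and use scalar covariances. Restricting a Gaussian network to this line gives a one-dimensional Gaussian network whose parameters depend continuously on the original ones. The point constructed above therefore remains a spurious local minimum. □

**A.4 Proof of Theorem 4.** The output map of the first block is open by theorem 3. Products and compositions of open maps are open. It therefore suffices to show, for each $l\ge2$, that

$$(\theta,z_1,\dots,z_n)\mapsto\big(f^{(l)}(z_j;\theta)\big)_{j=1}^n$$

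is open, including at points where some of the $z_j$ coincide.

Fix such a point and a product neighborhood $\mathcal U\times\mathcal V$ of it. The values and first partial derivatives at the distinct points among the $z_j$ form at most $(d_{l-1}+1)n$ linearly independent tempered distributions. By theorem 3, the map from $\theta$ to these values and derivatives of $f^{(l)}$ is open.

Since $d_l\le d_{l-1}$, the surjective matrices are dense in $\mathbb R^{d_l\times d_{l-1}}$. Hence some $\theta'\in\mathcal U$ gives the same values and a surjective input Jacobian at every $z_j$. With $\theta'$ fixed, the displayed map is a submersion at $(z_1,\dots,z_n)$. It therefore sends $\mathcal V$ onto a neighborhood of the original output. □

**A.5 Proof of Theorem 5.** With $s=e^{-t}\|x-\mu\|^2$, we have

$$\tfrac14e^t\Delta_\mu\phi=sg''+\tfrac d2g',\qquad \partial_t\phi=-sg',\qquad \partial_t^2\phi=s^2g''+sg' . \tag{A.3}$$

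Write $g(s)=\sum_lc_ls^l$ near zero. Equation 4.3 is equivalent to

$$(l+1)(l+d/2)\,c_{l+1}=-q(l)\,c_l\quad(l\ge0),\qquad q(l)=\beta l(l-1)+\gamma l+\delta . \tag{A.4}$$

If one coefficient of a solution vanishes, all later ones do. Since $g$ is not a polynomial, equation 4.3 thus implies that every $c_l$ is nonzero.

*Sufficiency.* By equations 4.3 and A.3,

$$\tfrac14e^t\Delta_\mu\phi+\beta\,\partial_t^2\phi+(\beta-\gamma)\,\partial_t\phi+\delta\phi=0 . \tag{A.5}$$

This is assumption 1, with $u=(\mu,t)$ if $\beta>0$ and $u=\mu$ if $\beta=0$. To verify assumption 2, suppose that all $u$-derivatives of the analytic function $D=r^\top\Phi$ vanish at $(\mu_0,t_0)$. We show that $r=0$.

If $\beta>0$, then $D\equiv0$. If $\beta=0$ and $\gamma\ne0$, then $D(\cdot,t_0)\equiv0$. Equation A.5 shows by induction that all $t$-derivatives of $D$ vanish on $\{t=t_0\}$, so again $D\equiv0$. In both cases, expanding in powers of $e^{-t}$ for large $t$ gives

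$$\sum_jr_j\|x_j-\mu\|^{2l}=0\quad\text{for all }l\ge0\text{ and all }\mu .$$

Choose $\mu$ with distinct distances to the $x_j$. The Vandermonde determinant gives $r=0$. These two cases are also valid for $d=1$.

It remains to treat $\beta=\gamma=0$, in which case $\delta\ne0$. Rescale the inputs so that $t_0=0$, and choose $\zeta\in\mathbb C$ with $\zeta^2=-4\delta$. Then

$$g(\|x\|^2)=c_0\int e^{\zeta\omega^\top x}\,d\omega ,$$

where $d\omega$ is the uniform probability measure on the unit sphere. Indeed, both sides are radial analytic solutions of $\Delta\psi=-4\delta\psi$ with the same value at zero, and equation A.4 determines such a solution.

Since $D(\cdot,0)\equiv0$, differentiation at $\mu=0$ shows that $\sum_jr_je^{\zeta\omega^\top x_j}$ is orthogonal to all polynomials on the sphere. Hence it vanishes on the sphere. Restrict it to a great circle $\omega=e\cos\tau+e'\sin\tau$ for which the numbers $e^\top x_j$ are distinct. The exponents are entire functions of $\tau$ with nonconstant pairwise differences. Borel's theorem (1897) states that the exponentials of such functions are linearly independent over $\mathbb C$. Thus $r=0$, and theorem 1 shows that the family is benign.

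*Necessity.* If the family is not trapping, theorem 2 gives equation 3.2 at $(\mu,t)=(0,0)$. Replace $x$ by $Ox$ and average over all orthogonal matrices $O$. The terms with exactly one $\mu$-derivative vanish, and the terms with two become $\alpha\Delta_\mu\phi$, where $\alpha=\operatorname{tr}(A_{\mu\mu})/d\ge0$. By equation A.3,

$$4\alpha\big(sg''+\tfrac d2g'\big)+A_{tt}(s^2g''+sg')-b_t\,sg'+c\,g=0 .$$

If $\alpha=0$, then $A_{tt}>0$ because $A$ is nonzero and positive semidefinite. In that case $(A_{tt}l^2-b_tl+c)c_l=0$ for all $l$, so $g$ would be a polynomial. Hence $\alpha>0$, and division by $4\alpha$ gives equation 4.3 with $\beta\ge0$.

*Two dimensions.* Suppose that equation A.4 holds for $(d,q)$ and for $(d',\tilde q)$, with $d\ne d'$. Since every $c_l$ is nonzero,

$$q(l)(l+d'/2)=\tilde q(l)(l+d/2)$$

as polynomials in $l$. Thus $q(l)=(l+d/2)(\beta l+\lambda)$ for some real $\lambda$. Equation A.4 then reduces to $(1+\beta s)g'+\lambda g=0$, whose solutions have the two stated forms.

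Conversely, applying $s\frac{d}{ds}+\frac d2$ to this first-order equation gives equation 4.3 in any dimension, with $\gamma=\lambda+\beta(1+d/2)$. For a nonpolynomial solution, $\lambda\ne0$, and so $(\beta,\gamma)\ne(0,0)$. The sufficiency proof therefore applies for all $d\ge1$. □

**A.6 Proof of Theorem 6.**

*Sufficiency.* After scaling equation 4.5, we may write $P(z)=1+(\beta_1z+\beta_0)^2$. Let $e$ be the last coordinate vector of $\mathbb R^{d+1}$, and put

$$A(w)=\tfrac12I+(\beta_1w+\beta_0e)(\beta_1w+\beta_0e)^\top,\qquad b(w)=\gamma_1w+\gamma_0e,\qquad c=\delta .$$

Let $z=w^\top\bar x$. Since $\|\bar x\|^2=2$ and $e^\top\bar x=1$, we have $\bar x^\top A\bar x=P(z)$ and $b^\top\bar x=\gamma_1z+\gamma_0$. Thus assumption 1 holds with $u=w$.

If all derivatives of $r^\top\Phi$ vanish at one point, then $r^\top\Phi\equiv0$ by analyticity. Choose $\omega$ such that the numbers $\omega^\top x_j$ are distinct. Differentiating $\sum_jr_j\sigma(\tau\omega^\top x_j+z)=0$ at $\tau=0$ gives

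$$\sigma^{(l)}(z)\sum_jr_j(\omega^\top x_j)^l=0\quad\text{for all }l\ge0\text{ and all }z .$$

No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $r=0$. Assumption 2 holds, and theorem 1 applies.

*Necessity.* Suppose that the family is not trapping. For $R>0$, theorem 2 gives equation 3.2 at $w_0=(R,0,\dots,0)$. With $z=w_0^\top\bar x$, it reads

$$(\bar x^\top A\bar x)\,\sigma''(z)+(b^\top\bar x)\,\sigma'(z)+c\,\sigma(z)=0\quad\text{whenever }\|x\|=1 .$$

The coefficient $\bar x^\top A\bar x$ is nonnegative. It is not identically zero, because the vectors $\bar x$ span $\mathbb R^{d+1}$.

Average over the orthogonal maps of $\mathbb R^d$ that fix the first coordinate. Using $\|x\|=1$, the first coefficient becomes a nonzero polynomial $P_R(z)$ of degree at most two that is nonnegative on $[-R,R]$. The second coefficient becomes affine in $z$. We obtain an equation of the form 4.5, with leading coefficient $P_R$, on $[-R,R]$. By analyticity, it holds on $\mathbb R$.

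The polynomials of degree at most two that occur as leading coefficients of such equations for $\sigma$ form a linear space, which is closed. Normalize the coefficients of $P_R$ and take a limit point as $R\to\infty$. This gives an equation of the form 4.5 with $P\ne0$ and $P\ge0$ on $\mathbb R$.

Suppose that $P$ has a real zero. After translation and scaling, $P(z)=z^2$, and the Taylor coefficients of $\sigma$ at this zero satisfy

$$\gamma_0(l+1)\,c_{l+1}=-\big(l(l-1)+\gamma_1l+\delta\big)c_l .$$

If $\gamma_0=0$, only finitely many $c_l$ are nonzero. If $\gamma_0\ne0$, either the sequence terminates or $|c_{l+1}/c_l|\to\infty$. Each case contradicts the assumption that $\sigma$ is analytic and not a polynomial. Hence $P$ is positive on $\mathbb R$. □

## References

Bianchini, M., Frasconi, P., & Gori, M. (1995). Learning without local minima in radial basis function networks. *IEEE Transactions on Neural Networks, 6*(3).

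Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica, 20*.

Charatan, D., Li, S., Tagliasacchi, A., & Sitzmann, V. (2024). pixelSplat: 3D Gaussian splats from image pairs for scalable generalizable 3D reconstruction. *CVPR*. arXiv:2312.12337.

Christof, C., & Kowalczyk, J. (2022). On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262.

Ding, T., Li, D., & Sun, R. (2022). Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research, 47*(4).

Du, S. S., & Lee, J. D. (2018). On the power of over-parametrization in neural networks with quadratic activation. *ICML*.

Fukumizu, K., & Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks, 13*(3).

Kawaguchi, K., Huang, J., & Kaelbling, L. P. (2019). Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation, 31*(12).

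Laurent, T., & von Brecht, J. (2018). Deep linear networks with arbitrary loss: All local minima are global. *ICML*.

Li, D., Ding, T., & Sun, R. (2022). On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization, 32*(3).

Liang, S., Sun, R., Lee, J. D., & Srikant, R. (2018). Adding one neuron can eliminate all bad local minima. *NeurIPS*.

Nguyen, Q., & Hein, M. (2017). The loss surface of deep and wide neural networks. *ICML*.

Nouiehed, M., & Razaviyayn, M. (2022). Learning deep models: Critical points and local openness. *INFORMS Journal on Optimization, 4*(2).

Panigrahy, R., Rahimi, A., Sachdeva, S., & Zhang, Q. (2018). Convergence results for neural networks via electrodynamics. *ITCS*.

Petzka, H., & Sminchisescu, C. (2021). Non-attracting regions of local minima in deep and wide neural networks. *Journal of Machine Learning Research, 22*.

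Poston, T., Lee, C.-N., Choie, Y., & Kwon, Y. (1991). Local minima and back propagation. *IJCNN*.

Reed, M., & Simon, B. (1980). *Methods of modern mathematical physics I: Functional analysis*. Academic Press.

Venturi, L., Bandeira, A. S., & Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research, 20*.

Yu, X.-H., & Chen, G.-A. (1995). On the local minima free condition of backpropagation learning. *IEEE Transactions on Neural Networks, 6*(5).

Zhang, X., et al. (2024). GaussianImage: 1000 FPS image representation and compression by 2D Gaussian splatting. *ECCV*.

Zimmermann, J. P., Balakin, A., Grillo, M., & Loho, G. (2026). Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
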